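# Linear Relations among Predictive Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear relations among the predictive complexities of any number of loss functions. For two loss functions these relations are governed by generalized entropy. We show that for three or more they need not be. An identity for entropies yields an inequality for complexities if and only if one family of loss functions is a garbling of the other in the sense of Blackwell. It follows that essentially different loss functions always have independent complexities, and that the only balanced information inequalities valid for on-line complexity are sums of Shearer's inequalities. For mixable games we also show that all linear inequalities are described by a computable convex set, every point of which is attained by an infinite sequence.

## 1 Introduction

In on-line prediction the symbols of a string are revealed one at a time, and a loss function scores the prediction made before each of them. Predictive complexity [VW98] is, up to a constant, the least cumulative loss that can be approximated effectively from above. For the logarithmic loss it is a variant of Kolmogorov complexity. A string therefore has many complexities, and it is natural to ask what laws connect them.

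Kalnishkan, Vovk, and Vyugin [KVV04] proved that on Bernoulli sequences the complexity per symbol converges to the generalized entropy, which is essentially the Legendre transform of the loss function. They deduced that a complexity determines its loss function up to parameterisation. The probabilistic method also gives the tight linear inequalities between two complexities [Kal02]. Generalized entropy governs stationary ergodic sources [GN12] and asymptotic complexities of languages [KVV14] as well. Since Kolmogorov complexity obeys the same linear inequalities as Shannon entropy [HRSV00], one might expect predictive complexities to obey the same linear inequalities as generalized entropies.

This paper shows that they do not, and identifies the obstruction. Suppose that the entropies of two families of loss functions satisfy $\sum_i a_iH_i=\sum_j b_jH_j$ with positive weights. Our main result, Theorem 3, states that the complexities satisfy
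$$\sum_i a_i\mathcal K^i(x)\le\sum_j b_j\mathcal K^j(x)+o(|x|)$$
if and only if the terms $b_jH_j$ can be cut into fractions and reassembled into the individual terms $a_iH_i$, up to linear functions. The theorem also gives a necessary condition for any entropy inequality to carry over to complexities. It covers all finite alphabets and assumes neither smoothness nor mixability. We derive three consequences.

- Complexities of non-trivial, essentially different loss functions satisfy no linear identity, however many identities their entropies satisfy.
- The entropies of the logarithmic, square, and Hellinger losses satisfy an inequality that their complexities violate by a linear term.
- A balanced information inequality holds for on-line complexity if and only if it is a sum of Shearer's inequalities. In particular, submodularity fails.

In Section 4 we find what replaces entropy for mixable games. The limit values of the vector of complexities per symbol form a computable convex set. For non-trivial, essentially different loss functions it has non-empty interior, so none of their complexities is asymptotically a function of the others.

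The closest earlier result is due to Bauwens [Bau14]. He showed that the on-line complexities of the odd and the even bits of a string can add up to linearly more than its Kolmogorov complexity. In our terms this concerns one particular triple of logarithmic games on a four-letter alphabet. Related phenomena for betting strategies were found by Muchnik [Muc09] and by Barmpalias and Liu [BL22]. From this line of work we take the idea of making the opponent commit on one string before choosing how to continue. The main new step is to obtain such a trap from an arbitrary failure of garbling (Lemma 4).

## 2 Preliminaries

### 2.1 Games and Entropies

Fix a finite outcome space $\Omega\supseteq\{0,1\}$. For $x\in\Omega^*$, let $|x|$ be its length and $\sharp x\in\mathbb Z^\Omega$ its vector of letter counts. The empty string is $\Lambda$, and log is the binary logarithm. A term $o(|x|)$ is bounded by a function of the length alone.

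A *game* $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ has a prediction space $\Gamma$ and a loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. A vector $s\in[0,+\infty]^\Omega$ is a *superprediction* if $s\ge\lambda(\cdot,\gamma)$ for some $\gamma\in\Gamma$. Let $S$ be the set of finite superpredictions. The *generalized entropy* is
$$H(p)=\inf_{s\in S}\langle p,s\rangle,\qquad p\in[0,+\infty)^\Omega .$$
All our games satisfy the following conditions.

1. $\Gamma$ is compact and $\lambda$ is continuous in $\gamma$.
2. $S$ is non-empty, convex, and dense in the set of all superpredictions.
3. $H$ is computable.

For binary games that have predictive complexity, convexity is automatic [KVV04, Lemma 7].

The function $H$ is non-negative, concave, positively homogeneous, and continuous (see [Roc70, Theorem 10.2]). By the separation theorem,
$$S=\{s\in\mathbb R^\Omega\mid\langle p,s\rangle\ge H(p)\text{ for all }p\ge0\}. \tag{1}$$
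If $p$ has positive coordinates and $H$ is differentiable at $p$, then
$$\nabla H(p)\in S,\qquad\langle p,\nabla H(p)\rangle=H(p). \tag{2}$$

A game is *trivial* if $H$ is linear. Two games are *similar* if $H_1-aH_2$ is linear for some $a>0$. Equivalently, their sets $S$ differ by a scaling and a shift.

### 2.2 Complexities and Mixability

A *superloss process* is an upper semicomputable function $L:\Omega^*\to[0,+\infty]$ with $L(\Lambda)=0$ such that for every $x$ there is a superprediction $s$ with $L(x\omega)\ge L(x)+s_\omega$ for all $\omega$.

A superloss process $\mathcal K$ is a *predictive complexity* if $\mathcal K\le L+O(1)$ for every superloss process $L$. It is a *weak complexity* if $\mathcal K(x)\le L(x)+o(|x|)$ for every such $L$. The weak notion also covers games such as the absolute-loss game (see [KV02]). A weak complexity is $O(|x|)$, and its increments $(\mathcal K(x\omega)-\mathcal K(x))_\omega$ belong to $S$. The length and the letter counts are themselves complexities of trivial games.

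A game is *mixable* if, for some $\beta\in(0,1)$, the map $s\mapsto(\beta^{s_\omega})_\omega$ takes the set of superpredictions to a convex set. Computable mixable games have predictive complexity [VW98]. If $L_1,L_2,\dots$ is an effective sequence of superloss processes for such a game, then $\log_\beta\sum_e\beta^{L_e}/(e(e+1))$ is again a superloss process. Hence
$$\mathcal K(x)\le L_e(x)+O(\log(e+1)) \tag{3}$$
uniformly in $x$ and $e$.

### 2.3 The Legendre Transformation on Strings

For a finite measure $P$ on $\Omega^n$, let $P(w)$ be the mass of the strings beginning with $w$, and put
$$H(P)=\sum_{|w|<n}H\big((P(w\omega))_{\omega\in\Omega}\big).$$
The *deficit* of a function $F:\Omega^n\to(-\infty,+\infty]$ is
$$D(F)=\sup_P\big(H(P)-\langle P,F\rangle\big),$$
where $P$ ranges over probability distributions on $\Omega^n$ and $0\cdot\infty=0$. It measures how far $F$ is from being an achievable loss.

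**Lemma 1**

*(a) If $F\le F'$, then $D(F)\ge D(F')$. For a constant $r$ we have $D(F+r)=D(F)-r$.*

*(b) For $F$ on $\Omega^{l+n}$, define $\bar F$ on $\Omega^l$ by $\bar F(w)=-D(F(w\,\cdot))$. Then $D(F)=D(\bar F)$.*

*(c) If all increments of a real function $L$ on strings belong to $S$, then the function $L(w\,\cdot)$ on $\Omega^n$ has deficit at most $-L(w)$.*

*(d) If $F$ is upper semicomputable on $\Omega^n$, $n\ge1$, and $D(F)\le0$, then some superloss process equals $F$ on $\Omega^n$. This holds uniformly in $n$ and in a program for $F$.*

The proof is in Appendix A. The next proposition records the known link between complexity and entropy (cf. [KVV04, Kal02]) in the form we need.

**Proposition 2** *Let $\mathcal K^0,\dots,\mathcal K^m$ be weak complexities of games with entropies $H_0,\dots,H_m$.*

*(a) If $\xi_1,\xi_2,\dots$ are independent with distribution $p$, then $\mathbf E\,\mathcal K^0(\xi_1\dots\xi_n)/n\to H_0(p)$.*

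*(b) If $H_0(p)\le\sum_{j\ge1}t_jH_j(p)+\langle p,v\rangle$ for all $p$, where $t_j\ge0$ and $v\in\mathbb R^\Omega$, then*
$$\mathcal K^0(x)\le\sum_{j\ge1}t_j\mathcal K^j(x)+\langle\sharp x,v\rangle+o(|x|).$$

PROOF. For (b), take rational $t_j'\ge t_j$ and $v'\ge v$. By (1), the function $\sum_jt'_j\mathcal K^j(x)+\langle\sharp x,v'\rangle$ is a superloss process for the game with index 0. Now let $t'\to t$ and $v'\to v$.

In (a), the expectation is at least $nH_0(p)$ by Lemma 1(c). The upper bound follows from (b) with all $t_j=0$ and $v$ an arbitrary finite superprediction. □

## 3 From Entropies to Complexities

Let $I$ and $J$ be disjoint non-empty finite sets. For $g\in I\cup J$, let $\mathfrak G_g$ be a game with finite superpredictions $S_g$, entropy $H_g$, deficit $D_g$, and weak complexity $\mathcal K^g$. Given positive reals $a_i$ and $b_j$, we compare the statements
$$\sum_{i\in I}a_i\mathcal K^i(x)\le\sum_{j\in J}b_j\mathcal K^j(x)+o(|x|) \tag{4}$$
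and
$$\sum_{i\in I}a_iH_i(p)\le\sum_{j\in J}b_jH_j(p)\quad\text{for all }p. \tag{5}$$
Terms linear in $\sharp x$ are covered, since trivial games are allowed.

A *contact point* is a probability distribution on $\Omega$ with positive coordinates at which (5) is an equality and every $H_g$ is differentiable. A *splitting* is a matrix $(t_{ij})_{i\in I,j\in J}$ with $t_{ij}\ge0$ and $\sum_it_{ij}=b_j$ for every $j$.

**Theorem 3**

*(i) If (4) holds, then (5) holds and there is a splitting such that, for every $i\in I$, the vector*
$$a_i\nabla H_i(p)-\sum_jt_{ij}\nabla H_j(p)$$
*is the same at all contact points $p$.*

*(ii) Suppose that (5) is an identity. Then (4) holds if and only if there is a splitting such that $a_iH_i-\sum_jt_{ij}H_j$ is linear for every $i\in I$.*

PROOF. We first deduce (ii) from (i). Concave functions are differentiable almost everywhere, so for an identity the contact points are dense among the distributions. If (4) holds, then (i), (2), and continuity give
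$$a_iH_i(p)-\sum_jt_{ij}H_j(p)=\langle p,v_i\rangle$$
for some vectors $v_i$. Conversely, these equalities and the identity imply $\sum_iv_i=0$. Applying Proposition 2(b) for every $i$ and summing gives (4).

Now consider (i). Proposition 2(a) shows that (4) implies (5). It remains to refute (4) when (5) holds and no suitable splitting exists.

We use a *match of length $n$* between Alice and Bob. In each round Alice names a string $y\in\Omega^n$ not named before, together with reals $A_j(y)\ge0$, $j\in J$. Bob replies with reals $B_i(y)$, $i\in I$, such that
$$\sum_ia_iB_i(y)\le\sum_jb_jA_j(y). \tag{6}$$
The match ends when all strings have been named. A strategy for Alice has *margin* $\delta$ if it guarantees
$$D_j(A_j)\le0\ \text{ for all }j,\qquad\sum_ia_iD_i(B_i)\ge\delta .$$
It has *height* $M$ if her numbers never exceed $M$. Strategies need not be computable. Put $a=\sum_ia_i$.

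**Lemma 4** *If (5) holds and no splitting has the property in (i), then in a match of some length Alice has a strategy of positive margin and finite height.*

PROOF of Lemma 4. We construct one plan for Alice for each $\theta\in I$. She will name two strings with numbers compatible with all the plans, and then follow a plan for which Bob has prepared badly.

*Step 1: separation.* A contact point $p$ is an interior minimum of the difference of the two sides of (5). Hence
$$\sum_ia_i\nabla H_i(p)=\sum_jb_j\nabla H_j(p). \tag{7}$$
Let $W\subseteq\mathbb R^{I\cup J}$ be spanned by the vectors
$$\Delta(\omega,p,q)=\big(\partial_\omega H_g(p)-\partial_\omega H_g(q)\big)_{g\in I\cup J},$$
where $\omega\in\Omega$ and $p,q$ are contact points.

Each splitting defines a tuple $(\Delta\mapsto\sum_jt_{ij}\Delta_j)_{i\in I}$ of linear functionals on $W$. These tuples form a compact convex set, which by assumption does not contain $(\Delta\mapsto a_i\Delta_i)_{i\in I}$. Separating, as in Blackwell's comparison of experiments [Bla53], we get vectors $\Delta^\theta\in W$, $\theta\in I$, with
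$$\alpha:=\sum_ia_i\Delta^i_i-\sum_jb_j\max_\theta\Delta^\theta_j>0. \tag{8}$$
This inequality is strict and homogeneous, and $-\Delta(\omega,p,q)=\Delta(\omega,q,p)$. We may therefore assume that every $\Delta^\theta$ is a finite sum of vectors $\Delta(\omega,p,q)$.

*Step 2: the plans.* Form a string $u$ with one position for each summand of each $\Delta^\theta$. The position of a summand $\Delta(\omega,p,q)$ of $\Delta^\theta$ carries the letter $\omega$. At this position plan $\theta$ forecasts $p$, and all other plans forecast $q$.

Let $\Pi$ be the finite set of contact points that occur in the summands. Let $\mu<1$ be the largest coordinate of a member of $\Pi$, say $\mu=q^*(\omega^*)$. Choose $\omega'\ne\omega^*$ and, for an integer $N$ to be fixed below, put
$$z=\omega'u^N,\qquad k=|z|,\qquad z'=(\omega^*)^k .$$

Define a distribution $P_\theta$ on $\Omega^k$ as follows. After a non-empty prefix of $z$, the next letter is distributed according to the forecast of plan $\theta$ at the corresponding position of $u$. After any other string it is distributed according to $q^*$. Then
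$$0<\varepsilon_\theta:=P_\theta(z)\le\mu^k=P_\theta(z').$$
For $y\in\Omega^k$, let
$$L^\theta_g(y)=\sum_{\nu=1}^k\partial_{y_\nu}H_g\big(P_\theta(\cdot\mid y_1\dots y_{\nu-1})\big).$$
By (2), Lemma 1(c), and (7),
$$H_g(P_\theta)=\langle P_\theta,L_g^\theta\rangle,\qquad D_g(L^\theta_g)\le0,\qquad\sum_ia_iL_i^\theta=\sum_jb_jL_j^\theta. \tag{9}$$
The value $L_g^\theta(z')$ does not depend on $\theta$. Moreover $L^\theta_g(z)=Z_g+N\Delta^\theta_g$, where $Z_g$ does not depend on $\theta$ and $\sum_ia_iZ_i=\sum_jb_jZ_j$ by (7). Thus (8) gives
$$\sum_ia_iL^i_i(z)-\sum_jb_j\max_\theta L_j^\theta(z)=N\alpha. \tag{10}$$

*Step 3: removing mass from one string.* Let $\mathbf 1_y$ be the unit mass at $y$. We claim that there is $\rho_k=o(k)$ such that, for $y\in\{z,z'\}$ and $Q=P_\theta-\varepsilon_\theta\mathbf 1_y$,
$$H_g(Q)\ge\langle Q,L_g^\theta\rangle-\varepsilon_\theta\rho_k. \tag{11}$$
Let $\varphi(\sigma)$ be the supremum of
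$$\frac{|H_g(p-s\mathbf 1_\omega)-H_g(p)+s\,\partial_\omega H_g(p)|}{s}$$
over all $g$, $p\in\Pi$, $\omega\in\Omega$, and $0<s\le\min(\sigma,p(\omega))$. It is finite and tends to 0 as $\sigma\to0$.

The sums defining $H_g(P_\theta)$ and $H_g(Q)$ differ only at proper prefixes $w$ of $y$. Let $\omega$ be the letter of $y$ after $w$, and let $p=P_\theta(\cdot\mid w)$. The term $P_\theta(w)H_g(p)$ is replaced by $P_\theta(w)H_g(p-s\mathbf 1_\omega)$, where
$$s=\frac{\varepsilon_\theta}{P_\theta(w)}\le\frac{P_\theta(y)}{P_\theta(w)}\le\min\big(\mu^{k-|w|},p(\omega)\big).$$
So the term decreases by at most $\varepsilon_\theta\big(\partial_\omega H_g(p)+\varphi(\mu^{k-|w|})\big)$. Summing over $w$ and using (9), we obtain (11) with $\rho_k=\sum_{d=1}^k\varphi(\mu^d)=o(k)$.

Since $k=1+N|u|$, we can fix $N$ so that $N\alpha/|I|>a\rho_k$.

*Step 4: the strategy.* We may assume that (6) is always an equality. Indeed, Alice can pretend that Bob's numbers are larger, which can only decrease his deficits.

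Alice first names $z'$ and $z$, with
$$A_j(z')=L_j^\theta(z'),\qquad A_j(z)=\max_\theta L_j^\theta(z).$$
Write $E^\theta_i=L_i^\theta-B_i$. By (9) and (10),
$$\sum_ia_i\big(E^i_i(z)-E_i^i(z')\big)=N\alpha .$$
Alice chooses $\theta\in I$ with $a_\theta\big(E^\theta_\theta(z)-E_\theta^\theta(z')\big)\ge N\alpha/|I|$. She then names all remaining strings $y$ with $A_j(y)=L_j^\theta(y)$. Since $A_j\ge L_j^\theta$, we have $D_j(A_j)\le0$. By (9), $\sum_ia_iE_i^\theta(y)=0$ for every $y\ne z$.

Put $\varepsilon=\varepsilon_\theta$, $Q=P_\theta-\varepsilon\mathbf 1_z$, and $Q'=P_\theta-\varepsilon\mathbf 1_{z'}$. Substitute $Q/(1-\varepsilon)$ into the definition of $D_i(B_i)$ for $i\neq\theta$, and $Q'/(1-\varepsilon)$ for $i=\theta$. By (11),
$$(1-\varepsilon)\sum_ia_iD_i(B_i)\ge\Big\langle Q,\sum_ia_iE_i^\theta\Big\rangle+\varepsilon a_\theta\big(E^\theta_\theta(z)-E_\theta^\theta(z')\big)-\varepsilon a\rho_k .$$
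The first term on the right vanishes because $Q(z)=0$. Hence the strategy has margin $(N\alpha/|I|-a\rho_k)\min_\theta\varepsilon_\theta>0$. Alice's numbers come from a finite set, so the height is finite. □

This margin is tiny, so it matters that matches can be composed without any loss.

**Lemma 5** *Suppose that Alice has strategies for lengths $l$ and $n$ with margins $\delta,\delta'$ and heights $M,M'$. Then she has one for length $l+n$ with margin $\delta+\delta'$ and height $M+M'$.*

PROOF of Lemma 5. Alice simulates an outer match of length $l$. When her outer strategy names $w$ with numbers $A_j(w)$, she plays a complete inner match of length $n$ on the strings $wy$. She adds $A_j(w)$ to the $j$th number prescribed by the inner strategy. She subtracts $\tau=\sum_jb_jA_j(w)/a$ from each of Bob's numbers before passing it to that strategy, which preserves (6).

At the end of the inner match, in the notation of Lemma 1(b),
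$$\bar A_j(w)\ge A_j(w),\qquad\sum_ia_i\bar B_i(w)\le a\tau-\delta'.$$
So the numbers $\bar B_i(w)+\delta'/a$ are a legal reply in the outer match, and Alice passes them to the outer strategy. That strategy ensures $D_j(\bar A_j)\le0$ and $\sum_ia_iD_i(\bar B_i)\ge\delta+\delta'$. Lemma 1(b) completes the proof. □

**Lemma 6** *Let $\delta,M>0$. If for every multiple $n$ of some $k$ Alice has a strategy for length $n$ with margin $\delta n$ and height $Mn$, then (4) is false.*

This lemma is proved in Appendix B by letting Bob play upper approximations to the complexities $\mathcal K^i$. Lemmas 4–6 together refute (4), and the theorem follows. □

Our first corollary extends the uniqueness theorem of [KVV04] from the equality of two complexities to arbitrary linear identities.

**Corollary 7** *Let $\mathcal K^1,\dots,\mathcal K^m$ be weak complexities of non-trivial, pairwise non-similar games. If $\sum_gc_g\mathcal K^g(x)=\langle\sharp x,v\rangle+o(|x|)$ for some $v\in\mathbb R^\Omega$, then all $c_g$ are zero.*

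PROOF. Rearrange the identity so that all weights are positive, and add $|x|$ to both sides. We obtain (4) together with its reverse. By Theorem 3(i), the relation (5) is an identity. By Theorem 3(ii), applied in both directions, the families $(H_i)$ and $(H_j)$ generate the same convex cone modulo linear functions.

This finitely generated cone contains no line, since a homogeneous function that is both concave and convex is linear. If some $c_g\ne0$, the cone is non-zero and so has an extreme ray. That ray contains a generator from each family. Thus two of the given games are similar, a contradiction. □

**Corollary 8** *Suppose that $H_3=H_1+H_2$, as happens when the third game consists of playing the first two at once and adding the losses. Then $\mathcal K^3\le\mathcal K^1+\mathcal K^2+o(|x|)$. The reverse inequality holds if and only if the first two games are similar or one of them is trivial.*

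PROOF. The first claim is Proposition 2(b). By Theorem 3(ii), the reverse inequality holds if and only if $(1-t)H_1-tH_2$ is linear for some $t\in[0,1]$. □

For example, take $\Omega=\{0,1\}^2$, the logarithmic loss on the first bit, and the logarithmic loss on the second bit given the first. We recover the linear gap of [Bau14], though without the explicit constants found there.

The failure of the entropy method is not confined to games with linearly dependent entropies. Consider the binary games with $\Gamma=[0,1]$ and losses
$$-\log(1-|\omega-\gamma|),\qquad(\omega-\gamma)^2,\qquad1-\sqrt{1-|\omega-\gamma|}.$$
These are the logarithmic, square-loss, and Hellinger games. All three are mixable (see [HKW98]).

**Corollary 9** *There are $a,b,\delta>0$ and $c\ge0$ such that $H_{\log}+aH_{\rm Hel}\le bH_{\rm sq}+c$ on all probability distributions, while for infinitely many $x$*
$$\mathcal K^{\log}(x)+a\mathcal K^{\rm Hel}(x)\ge b\mathcal K^{\rm sq}(x)+(c+\delta)|x| .$$

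PROOF. Let $p$ be the probability of 1 and let $v=(2p-1)^2$. Then
$$H_{\log}=1-\sum_{s\ge1}\frac{v^s}{2s(2s-1)\ln2},\qquad H_{\rm Hel}=1-\sqrt{\frac{1+v}2},\qquad H_{\rm sq}=\frac{1-v}4 .$$
As functions of $v$, the first is strictly concave and the second is strictly convex. Both have negative first and third derivatives on $[0,1)$.

We can therefore choose $a>0$ so that the tangent $T$ to $f=H_{\log}+aH_{\rm Hel}$ at $v=1/4$ satisfies $T(0)=f(0)$. The remainder formula for Hermite interpolation gives, for $0\le v<1$ and some $\xi\in[0,1)$,
$$f(v)-T(v)=v(v-1/4)^2f'''(\xi)/6\le0 .$$
By continuity $f\le T$ also at $v=1$. Write $T=bH_{\rm sq}+c$. Then $b>0$ and $c=T(1)\ge f(1)=0$. (Numerically, $a\approx2.13$, $b\approx5.87$, $c\approx0.158$.)

The values $p=1/4,1/2,3/4$ give contact points. If the inequality carried over to complexities, Theorem 3(i) would give a $t$ such that $-\log p-t(1-p)^2$ takes the same value at all three. This means $1=5t/16$ and $\log(3/2)=3t/16$, so $\log(3/2)=3/5$, which is false. □

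We turn to information inequalities. Let $\Omega=\Omega_1\times\dots\times\Omega_r$, where each factor has at least two elements. For non-empty $T\subseteq\{1,\dots,r\}$, consider the game in which one predicts the coordinates in $T$ of the next outcome under logarithmic loss. Its entropy $H_T$ is the Shannon entropy of these coordinates. Its complexity $\mathcal K^T$ is their on-line complexity in the sense of [CSVV08], with the entire past available to the predictor.

Let $\chi_T\in\mathbb R^r$ be the indicator vector of $T$. Following [Cha03], we call the inequality
$$\sum_ia_i\mathcal K^{T_i}(x)\le\sum_jb_j\mathcal K^{T_j}(x)+o(|x|) \tag{12}$$
*balanced* if $\sum_ia_i\chi_{T_i}=\sum_jb_j\chi_{T_j}$. Shearer's inequality, in its fractional form (see [MT10]), states that $H_T\le\sum_jt_jH_{T_j}$ whenever $\chi_T=\sum_jt_j\chi_{T_j}$ with $t_j\ge0$.

**Corollary 10** *A balanced inequality (12) holds if and only if it is a sum of Shearer's inequalities, that is, if and only if some splitting satisfies $a_i\chi_{T_i}=\sum_jt_{ij}\chi_{T_j}$ for every $i$.*

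PROOF. Sufficiency follows from Shearer's inequality and Proposition 2(b).

For necessity, note that by balance every positive product distribution $p=p_1\times\dots\times p_r$ is a contact point. At such a point $\partial_\omega H_T(p)=-\sum_{s\in T}\log p_s(\omega_s)$. Take the splitting from Theorem 3(i). Varying $p_s$ alone shows that the $s$th coordinate of $a_i\chi_{T_i}-\sum_jt_{ij}\chi_{T_j}$ is zero. □

In particular, the submodularity inequality $\mathcal K^{\{1,2,3\}}+\mathcal K^{\{2\}}\le\mathcal K^{\{1,2\}}+\mathcal K^{\{2,3\}}$ fails by a linear term. So does the non-Shannon inequality of [ZY98], which has singletons on its smaller side only. Both hold for ordinary Kolmogorov complexity with logarithmic precision [HRSV00].

## 4 Convergence to the Complexity Region

We now describe all linear inequalities for mixable games. Let $\mathfrak G_1,\dots,\mathfrak G_m$ be mixable games with predictive complexities $\mathcal K^1,\dots,\mathcal K^m$, and put $\mathbf K(x)=(\mathcal K^1(x),\dots,\mathcal K^m(x))$. Distances between sets are Hausdorff distances. Constants and algorithms may depend on the games.

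**Theorem 11** *There is a compact convex set $R\subseteq\mathbb R^m$ with the following properties.*

*(i) The distance from $\mathbf K(x)$ to $|x|R$ is $O(\log(|x|+1))$.*

*(ii) For every $r\in R$ there is an infinite sequence with $\mathbf K(\omega_1\dots\omega_n)/n\to r$.*

*(iii) Some algorithm, given a rational $\varepsilon>0$, outputs a rational polytope within distance $\varepsilon$ of $R$.*

*(iv) If the games are non-trivial and pairwise non-similar, then $R$ has non-empty interior.*

PROOF. Let $X_n(w)=\{\mathbf K(wy)-\mathbf K(w)\mid y\in\Omega^n\}$. The following lemma, proved in Appendix C, says that this set is almost computable and almost independent of $w$.

**Lemma 12** *Given $N\ge n\ge1$, one can compute a finite set $Y(n,N)\subseteq\mathbb Z^m$ that is within distance $O(\log(N+1))$ of $X_n(w)$ for every $w$ with $|w|+n\le N$.*

Let $\sigma_n(c)=\max_{|x|=n}\langle c,\mathbf K(x)\rangle$. Comparing both $X_n(w)$ and $X_n(\Lambda)$ with $Y(n,l+n)$ for $|w|=l$, we get
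$$|\sigma_{l+n}(c)-\sigma_l(c)-\sigma_n(c)|=O(\log(l+n))$$
uniformly over unit vectors $c$. Split $q$ blocks of length $n$ into two nearly equal groups, and repeat within each group. This gives
$$|\sigma_{qn}-q\sigma_n|\le\sum_{h\ge0:\,2^h<q}2^h\,O\big(\log(2qn/2^h)\big)=O(q\log(n+1)).$$
Exchanging the roles of $q$ and $n$ shows that $\sigma_n/n$ is a Cauchy sequence. Its limit $\sigma$ satisfies $|\sigma_n-n\sigma|=O(\log(n+1))$ on unit vectors.

The function $\sigma$ is finite and sublinear, so it is the support function of a compact convex set $R$. By Lemma 12,
$$\operatorname{dist}\big(\operatorname{conv}X_n(w),\,nR\big)=O(\log(|w|+n+1)). \tag{13}$$
This proves (i). It also proves (iii), since $\frac1n\operatorname{conv}Y(n,n)$ is within $O(\log(n+1)/n)$ of $R$.

For (ii) we use the steering argument of Blackwell's approachability theorem [Bla56]. We build $x_s=y_1\dots y_s$ with $|y_s|=s$, and write $e_s=\mathbf K(x_s)-|x_s|r$. Choose $y_s$ to minimise $\langle e_{s-1},e_s\rangle$. By (13), for $s\ge2$,
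$$\|e_s-e_{s-1}\|=O(s),\qquad\langle e_{s-1},e_s-e_{s-1}\rangle\le O(\|e_{s-1}\|\log s).$$
The first estimate gives $\|e_s\|=O(s^2)$. Together they give $\|e_s\|^2\le\|e_{s-1}\|^2+O(s^2\log s)$. Therefore $\|e_s\|^2=O(s^3\log s)$ and $\|e_s\|=o(|x_s|)$. Complexities do not decrease along a sequence, and $|x_{s+1}|/|x_s|\to1$, so the convergence extends to all prefixes.

Finally, a convex set with empty interior lies in a hyperplane $\langle c,r\rangle=c_0$ with $c\ne0$. By (i) we would then have $\langle c,\mathbf K(x)\rangle=c_0|x|+o(|x|)$. Under the assumptions of (iv) this contradicts Corollary 7. □

**Corollary 13** *For mixable games, the inequality $\langle c,\mathbf K(x)\rangle\le c_0|x|+o(|x|)$ holds if and only if $c_0\ge\max_{r\in R}\langle c,r\rangle$. In that case it holds with error $O(\log(|x|+1))$. The least admissible $c_0$ is a computable function of $c$.*

PROOF. Combine parts (i)–(iii) of Theorem 11. □

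**Corollary 14** *If the mixable games $\mathfrak G_1,\dots,\mathfrak G_m$ are non-trivial and pairwise non-similar, there are two infinite sequences along which the complexities per symbol converge to the same limits for $\mathfrak G_1,\dots,\mathfrak G_{m-1}$ and to different limits for $\mathfrak G_m$.*

PROOF. By part (iv) of Theorem 11, the set $R$ contains two points that differ only in the last coordinate. Apply part (ii) to them. □

By Proposition 2(a), the region $R$ contains the convex hull of the entropy vectors $(H_1(p),\dots,H_m(p))$ of probability distributions. For $m=2$ the two sets coincide. Indeed, suppose that $c_1H_1+c_2H_2\le c_0$ on distributions. If at most one of $c_1,c_2$ is positive, Proposition 2(b) transfers this inequality to complexities. If both are positive, separation gives $(c_0,\dots,c_0)\in c_1S_1+c_2S_2$, and Proposition 2(b) applies to each game separately.

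Corollary 9 shows that for $m=3$ the inclusion can be strict. In general Theorem 11 provides an algorithm for approximating $R$; we do not have a closed formula for it.

## Appendix A: Properties of the Deficit

PROOF (of Lemma 1). Part (a) is immediate.

For (b), decompose a distribution $P$ on $\Omega^{l+n}$ into its marginal $Q$ on $\Omega^l$ and conditional distributions $P_w$. Homogeneity gives $H(P)=H(Q)+\sum_wQ(w)H(P_w)$. Now maximise first over each $P_w$ and then over $Q$.

For (c), let $P$ be a distribution on $\Omega^n$. Apply (1) to the increment of $L$ at $wu$ and the vector $(P(u\omega))_\omega$. Summing over $|u|<n$ gives $\langle P,L(w\,\cdot)\rangle-L(w)\ge H(P)$.

For (d), put $f(w)=-D(F(w\,\cdot))$ for $|w|\le n$. The supremum defining $D$ can be restricted to rational distributions, so $f$ is upper semicomputable, uniformly in $F$. By (b), for $|w|<n$,
$$f(w)=\inf_p\Big(\sum_\omega p(\omega)f(w\omega)-H(p)\Big),$$
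where $p$ ranges over distributions on $\Omega$.

If $f(w)=+\infty$, then all $f(w\omega)=+\infty$. Otherwise the vector $s=(f(w\omega)-f(w))_\omega$ satisfies $\langle p,s\rangle\ge H(p)$ for all $p$. Let $T$ be the set of its finite coordinates. By separation, the restriction of $s$ to $T$ lies in the closure of the projection of $S$ to $\mathbb R^T$. The set of superpredictions is compact in $[0,+\infty]^\Omega$, so some superprediction agrees with $s$ on $T$. Hence $s$ is a superprediction.

It remains to replace $f(\Lambda)\ge0$ by 0 and to put $f=+\infty$ on strings longer than $n$. □

## Appendix B: From Matches to Strings

Here and in Appendix C we use the standard device of solving a finite two-player game by exhaustive search and playing the solution against approximations to a complexity (see [MMSV10]). A tilde over a computable quantity denotes a rational approximation to within 1, produced by a fixed algorithm.

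PROOF (of Lemma 6). We may assume that $\delta$ is rational and that $M$ is an integer with $(M,\dots,M)\in S_g$ for all $g$. Choose positive rationals $a_i',b_j'$ with
$$(M+3)\Big(\sum_i|a_i-a'_i|+\sum_j|b_j-b_j'|\Big)\le\delta/8. \tag{14}$$

Consider the following finite version of the match of length $n$. All numbers are integers in $[0,(M+3)n]$. The functions $A_j$ and $B_i$ equal $+\infty$ on strings not yet named. After each of her moves Alice must have $\tilde D_j(A_j)\le-1$ for all $j$. After each of his, Bob must have $\tilde D_i(B_i)\le1$ for all $i$ and
$$\sum_ia'_iB_i(y)\le\sum_jb'_jA_j(y)+\delta n/2. \tag{15}$$
The first player who cannot move loses. In particular, Alice loses if she runs out of strings.

We claim that Alice wins for all large multiples $n$ of $k$. She follows her given strategy, replacing each prescribed number $A$ by $\lceil A\rceil+2$. Her deficits are then at most $-2$, so her moves are legal. By (14) and (15), for large $n$ the numbers $B_i(y)-3\delta n/(4a)$ satisfy (6) with respect to the prescribed numbers. She passes them to the given strategy as Bob's reply. If Bob survived all rounds, we would have $\sum_ia_iD_i(B_i)\ge\delta n/4$. For large $n$ this contradicts $D_i(B_i)\le2$, which proves the claim.

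A winning strategy in the finite match can be computed from $n$. For each large $s$, put $n=2^sk$ and $w_s=1^s0$, and run this strategy against the following opponent. When $y$ is named, Bob approximates the complexities from above until he finds a legal reply with $B_i(y)>\mathcal K^i(w_sy)$ for all $i$. Since Alice wins, for some $y$ his search never ends.

Consider the reply $B_i(y)=\lfloor\mathcal K^i(w_sy)\rfloor+1$ to this $y$. For large $s$ it lies in the allowed range. It also keeps $D_i(B_i)\le0$, by parts (a) and (c) of Lemma 1. So it must violate (15). Using (14), we obtain
$$\sum_ia_i\mathcal K^i(w_sy)\ge\sum_jb_jA_j(y)+3\delta n/8-O(1). \tag{16}$$

The functions $A_j$ produced in this run are upper semicomputable uniformly in $s$, and $D_j(A_j)\le0$. By Lemma 1(d), they extend to superloss processes $L_{j,s}$. For the finitely many small $s$, put $L_{j,s}(x)=M|x|$. Define
$$L_j(1^s)=Ms,\qquad L_j(w_sx)=M(s+1)+L_{j,s}(x),$$
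and let $L_j=+\infty$ elsewhere. This is a superloss process for $\mathfrak G_j$. Hence $\mathcal K^j(w_sy)\le A_j(y)+o(n)$, and (16) contradicts (4). □

## Appendix C: Computing the Set of Increments

PROOF (of Lemma 12). Fix $w$ of length $l\le N-n$. Write $k_i(y)=\mathcal K^i(wy)-\mathcal K^i(w)$ for $y\in\Omega^n$, and let $\kappa_i=\lfloor\mathcal K^i(w)\rfloor$.

For $A\subseteq\Omega^n$, let $V_i(A)$ be the deficit in $\mathfrak G_i$ of the function equal to 0 on $A$ and to $+\infty$ elsewhere. We use two facts.

(α) If $k_i\le\rho$ on $A$, then $V_i(A)\le\rho$. This follows from parts (a) and (c) of Lemma 1.

(β) Suppose that a positive integer $e$ determines $l$, $n$, and an integer $\rho$. Suppose also that a fixed algorithm, given $e$ and any $w'\in\Omega^l$, enumerates a set $A(w')\subseteq\Omega^n$ with $V_i(A(w'))\le\rho$. Then $k_i\le\rho+O(\log(e+1))$ on $A(w)$.

To prove (β), let $F(w'y)=\mathcal K^i(w')+\rho$ for $y\in A(w')$, and let $F=+\infty$ otherwise. Then $\bar F\ge\mathcal K^i$ on $\Omega^l$, so $D_i(F)\le0$. Now apply Lemma 1(d) and (3).

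Take an integer $M$ with $(M,\dots,M)\in S_i$ for all $i$, and put $d=C\lceil\log(N+1)\rceil$. In our applications of (β), the parameter $e$ encodes $l,n,d$, the index $i$, the numbers $\kappa_1,\dots,\kappa_m\le Ml+O(1)$, and a vector $r\in\{0,\dots,Mn+d\}^m$. Thus $\log(e+1)=O(\log(N+d))$. We fix the integer $C$ so large that the error term in (β) is less than $d-5$ for all $N$. Since $V_i(\Omega^n)\le Mn$, we get in particular $0\le k_i<Mn+d-5$.

For each such vector $r$, consider the following colouring match. Alice adds a new string to an initially empty set $A\subseteq\Omega^n$, keeping $\tilde V_i(A)\le r_i$ for all $i$. Bob then puts this string into one of the initially empty sets $B_1,\dots,B_m$. The chosen set must satisfy $\tilde V_i(B_i)\le r_i-d$. These moves are repeated, and the first player who cannot move loses. Let $Y(n,N)$ be the set of $r$ for which Alice has a winning strategy. This set and the winning strategies can be computed by exhaustive search.

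*Every $r\in Y(n,N)$ is close to $X_n(w)$.* Given $w'$, run Alice's winning strategy against the following opponent. When $y$ is added, Bob waits until he discovers that $\mathcal K^i(w'y)<\kappa_i+r_i-d-1$ for some $i$, and then puts $y$ into $B_i$. We stop the run if this move would be illegal.

For $w'=w$ all of Bob's moves are legal, by (α). So he waits forever on some $y\in A$, and this $y$ has $k_i(y)>r_i-d-2$ for all $i$. For every $w'$ we have $V_i(A)\le r_i+1$, so (β) gives $k_i(y)<r_i+d$ for all $i$.

*Every point of $X_n(w)$ is close to $Y(n,N)$.* Take $y\in\Omega^n$ and put $r_i=\lceil k_i(y)\rceil+3$. Suppose that Bob wins for this $r$. Given $w'$, run his winning strategy while Alice enumerates all $y'$ such that $\mathcal K^i(w'y')<\kappa_i+r_i-1$ for every $i$. Again we stop before any illegal move.

For $w'=w$ all of Alice's moves are legal, by (α), and she eventually adds $y$. Bob puts $y$ into some $B_i$. For every $w'$ we have $V_i(B_i)\le r_i-d+1$. So (β) gives
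$$k_i(y)<r_i-4=\lceil k_i(y)\rceil-1,$$
which is impossible. Hence $r\in Y(n,N)$. □
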